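# A sharp worst-case threshold for the convergence speed of proximal ADMM for BPDN with Gaussian sensing matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Proximal ADMM converges linearly on each instance of basis pursuit denoising (BPDN), but this does not say how its speed depends on the dimension. We determine the worst-case dependence for $m\times n$ Gaussian matrices and their row-orthonormalized versions, with $m/n\to\delta\in(0,1)$. The signal ranges over a prescribed compact set of radius $O(\sqrt n)$, and the noise is any vector of norm at most $r\mu\sqrt n$, where $\mu$ is the regularization parameter. The algorithm has fixed admissible parameters and a positive definite proximal matrix. With probability tending to one, there is a sharp threshold $r_*$. At any fixed distance below it, all instances satisfy a global error bound and are solved at a linear rate independent of the dimension. At any fixed distance above it, the worst-case distance to the minimizer is still of order $\mu\sqrt n$ after exponentially many iterations. The Lipschitz constant of the solution map jumps from bounded to exponential at the same point. For a single sparse signal with sufficiently large nonzero entries, below the Donoho–Tanner threshold, we compute $r_*$ to leading order as $\delta\to0$.

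**Keywords:** proximal ADMM; BPDN problem; global error bound; phase transition; random polytope

**Mathematics Subject Classification:** 90C25, 90C31, 60D05, 94A12

## 1. Introduction

In compressed sensing one observes $b=A\bar x+e$, where $A\in\mathbb R^{m\times n}$, $m<n$, and $e$ is noise. The signal $\bar x$ is commonly estimated by the minimizer $x(b)$ of the BPDN problem
$$\min_{x\in\mathbb R^n}\ F_b(x):=\tfrac12\|Ax-b\|^2+\mu\|x\|_1 .\tag{1.1}$$

Xue, Du, Sun and Wang [1] propose a proximal ADMM for (1.1), with the aim of retaining speed and accuracy as the dimension grows. They prove $R$-linear convergence under an assumed error bound, and ask for a global error bound that yields a fast rate.

For a fixed instance, linear convergence is explained by the theory of Luo and Tseng [2]. Bolte et al. [3] express the error bound for (1.1) through a Hoffman constant. Liang et al. [4] compute local rates of ADMM, and Berk et al. [5] bound local Lipschitz constants of the solution map. All these constants depend on the instance.

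Dimension-free results are known under sufficient conditions. Agarwal et al. [6] and Oymak et al. [7] obtain linear convergence up to the statistical error. Xiao and Zhang [8] reach the exact minimizer under restricted eigenvalue conditions, and Foucart et al. [9] bound its support under restricted isometry. For noise independent of a Gaussian matrix, Bayati and Montanari [10] and Miolane and Montanari [11] show that the number of nearly active columns stays below a fraction of $m$, and deduce growth estimates for $F_b$. Bellec [12] relates the size of the active set to the risk. On the negative side, the hard instances of Mairal and Yu [13] and Bastounis et al. [14] use specially designed matrices.

We ask when ADMM, with a typical matrix, is fast for *all* data at a given noise level. Let $m/n\to\delta\in(0,1)$, and let $A$ be Gaussian or row-orthonormalized Gaussian. Let $X\subset\mathbb R^n$ be a nonempty deterministic compact set of signals of norm at most $K\mu\sqrt n$. Put
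$$\mathcal B(r)=\{A\bar x+e:\ \bar x\in X,\ \|e\|\le r\mu\sqrt n\},$$
$$r_*=\inf\{r\ge0:\ x(b)\text{ has }m\text{ nonzero entries for some }b\in\mathcal B(r)\}.\tag{1.2}$$
The noise may depend on $A$. For fixed $\varepsilon>0$, and for the algorithm of [1] with fixed parameters as in Algorithm 3.1, we prove that the following hold with probability tending to one.

- If $r\le r_*-\varepsilon$, every $b\in\mathcal B(r)$ satisfies a global error bound with a dimension-free constant. The algorithm reaches distance $t\mu\sqrt n$ from $x(b)$ in $O(1+\log(1/t))$ iterations.
- If $r\ge r_*+\varepsilon$, the class $\mathcal B(r)$ contains two exponentially close data whose minimizers are at distance of order $\mu\sqrt n$. In the worst case the algorithm needs $e^{\Omega(n)}$ iterations to reach a fixed small $t$.

Now let $X$ consist of one $s$-sparse signal whose nonzero entries have magnitude at least $\mu/\delta$, with $2s\log(n/m)/m$ tending to a limit less than one. As $\delta\to0$, the critical noise norm $R=r_*\mu\sqrt n$ obeys
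$$m=(2+o(1))\Big(s+\frac{\delta R^2}{\mu^2}\Big)\log\frac nm .\tag{1.3}$$
At $R=0$ this curve meets the recovery threshold of Donoho and Tanner [15]. It resembles Wainwright's threshold for support recovery under independent noise [16], but describes the conditioning of the problem.

The error bound for data with few nearly active columns follows the method of [10, 11]. The main new step is the converse. If nearly $m$ dual constraints can be made nearly active, then slightly more noise makes $m$ constraints exactly active, with an exponentially ill-conditioned matrix. To our knowledge, no such dichotomy was known.

Section 2 reformulates the problem in terms of a random polytope and collects the tools. Section 3 proves the dichotomy, and Section 4 locates the threshold. Sections 5 and 6 contain a discussion and conclusions.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|w\|_M^2=w^\top Mw$. A subscript $S$ selects entries of a vector or columns of a matrix. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. The letters $c,C$ denote positive constants that may depend on the fixed parameters, but never on $n$, $X$ or $b$.

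## 2. Equivalent reformulations of BPDN problem and preliminaries

### 2.1. Equivalent reformulations of BPDN problem

Let $G=[g_1,\dots,g_n]\in\mathbb R^{m\times n}$ have independent $N(0,1/n)$ entries. We treat both models
$$A=WG,\qquad W=I\quad\text{or}\quad W=(GG^\top)^{-1/2}.$$
Orthonormalizing the rows of $G$ by QR, as in the experiments of [1], gives the second model up to a left orthogonal factor, which affects none of our statements. The extreme singular values of $G$ tend to $1\pm\sqrt\delta$. Hence w.h.p.
$$c\|z\|\le\|G^\top z\|\le2\|z\|\ \ (z\in\mathbb R^m),\qquad\|A\|\le2,\qquad\|W\|+\|W^{-1}\|\le C.\tag{2.1}$$

The parameter $\mu>0$ is fixed. After dividing all vectors by $\mu$, we may take $\mu=1$, and we do so wherever $\mu$ is not displayed. Define
$$P=\{z\in\mathbb R^m:\|G^\top z\|_\infty\le1\},\qquad I_\eta(z)=\{i:|\langle g_i,z\rangle|\ge1-\eta\}.$$
The indices in $I_0(z)$ are called *active*. Almost surely, any $m$ columns are independent and no point of $P$ has more than $m$ active indices. Thus exactly $m-p$ indices are active on the relative interior of a $p$-dimensional face. By (2.1), $P$ lies in a ball of radius $C\sqrt n$.

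We say that $x$ *conforms* to $z\in P$ if $\langle g_i,z\rangle=\operatorname{sign}x_i$ whenever $x_i\ne0$. The optimality condition for (1.1) says that $x$ is a minimizer if and only if
$$b=Ax+W^{-1}z\quad\text{for some }z\in P\text{ to which }x\text{ conforms}.\tag{2.2}$$
The residual $W^{-1}z$ is the projection of $b$ onto $W^{-1}P$. So $z=z(b)$ is unique and continuous in $b$. The minimizer is unique because the active columns are independent.

**Definition 2.1.** A point $z\in P$ is *$\eta$-saturated* if $|I_\eta(z)|\ge m-\eta n$. A vertex $z$ is *$c$-singular* if $\sigma_{\min}(G_{I_0(z)})\le e^{-cn}$. Let $r^-_\eta$ be the least $r\ge0$ such that $z(b)$ is $\eta$-saturated for some $b\in\mathcal B(r)$. Define $r_c^+$ in the same way for $c$-singular vertices, with value $+\infty$ if there are none.

If $z(b)$ is a vertex, an arbitrarily small change of $x$ in (2.2) gives a minimizer with $m$ nonzero entries. Therefore
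$$r_\eta^-\le r_0^-=r_*\le r_c^+ .\tag{2.3}$$

### 2.2. Preliminaries

We use the following estimate [17, Proposition A.3]. If $\Gamma$ is an $N\times p$ matrix with independent $N(0,1/n)$ entries, $2\le p\le N\le n$ and $l=N-p+1$, then
$$\mathbb P(\sigma_{\min}(\Gamma)\le t)\le(ent/l)^l.\tag{2.4}$$
The next lemma is a variant of the erasure robustness of Gaussian frames [18].

**Lemma 2.1.** *For each $\alpha\in(0,\delta/2)$ there is $\kappa=\kappa(\alpha)\in(0,1/2)$ such that w.h.p.:*

(i) *$\kappa\|x\|\le\|Gx\|+\|x_{T^c}\|_1/\sqrt n$ for all $x$ and all $|T|\le m-\alpha n$.*

(ii) *If $\chi,\chi'\in\{0,\pm1\}^n$ have disjoint supports whose union $S$ has at least $m+\alpha n$ elements, then $\|(G^\top z-a\chi-a'\chi')_S\|\ge\kappa\|z\|$ for all $z\in\mathbb R^m$ and $a,a'\in\mathbb R$.*

(iii) *$|I_\kappa(z)|\le m+\alpha n$ for all $z\in P$.*

*Proof.* Choose $t=t(\alpha)>0$ so that the bound (2.4) is at most $6^{-n}$ whenever $l\ge\alpha n/2$.

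(i) By a union bound, $\|Gx\|\ge t\|x\|$ for all $x$ with at most $m-\alpha n/2$ nonzero entries. Write a general $x$ as $x'+x''$, where $x'$ keeps the entries in $T$ and the $\lfloor\alpha n/2\rfloor$ largest other entries. Then
$$\|x''\|^2\le\frac{2\|x_{T^c}\|_1^2}{\alpha n},\qquad \|x\|\le\|x''\|+\frac{\|Gx\|+2\|x''\|}{t}.$$

(ii) Projecting $G_S^\top$ onto the orthogonal complement of $\chi_S,\chi'_S$ gives a Gaussian matrix with $m$ columns and at least $m+\alpha n-2$ rows. There are at most $5^n$ pairs $(\chi,\chi')$, so (ii) holds with the constant $t$.

(iii) If the claim failed, (ii) would give $t\|z\|\le\kappa\sqrt n$, whereas $2\|z\|\ge\|G^\top z\|\ge\sqrt m/2$. This is impossible for small $\kappa$. □

**Lemma 2.2.** *There are $c_0,C>0$, depending only on $\delta$, such that w.h.p.:*

(i) *If $|T|\le3c_0n$, $t\in\mathbb R^T$ and $\|t\|^2\le3c_0n$, then some $y$ satisfies $G_T^\top y=t$, $\|G_{T^c}^\top y\|_\infty\le1$ and $\|y\|\le C\|t\|$.*

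(ii) *$r_*\le C$, and $\|x(b)\|\le C(\|b\|+\|b\|^2/\sqrt n)$ for all $b$.*

*Proof.* (i) Take $\kappa=\kappa(\delta/3)$ and $3c_0=\min\{\kappa^2,\delta/2\}$. By Lemma 2.1(i),
$$\langle t,x_T\rangle\le\kappa^{-1}\|t\|\big(\|Gx\|+\|x_{T^c}\|_1/\sqrt n\big)\quad\text{for all }x.$$
By duality, the extension of $t$ by zeros equals $G^\top y+u$, where $\|y\|\le\|t\|/\kappa$, $u_T=0$ and $\|u\|_\infty\le\|t\|/(\kappa\sqrt n)\le1$.

(ii) Take $b\in\mathcal B(0)$, and replace $z$ in (2.2) by a vertex of the smallest face containing it. The vector $x$ still conforms, and $b$ moves by at most $C\sqrt n$. Thus $r_*\le C$. Next, $F_b(x(b))\le F_b(0)$ gives $\|Ax(b)\|\le2\|b\|$ and $\|x(b)\|_1\le\|b\|^2/2$. Apply Lemma 2.1(i) with $T=\emptyset$. □

The last tool is a second moment argument, in the spirit of the one used for random number partitioning [19]. It requires only that the trials be pairwise transversal.

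**Lemma 2.3.** *Fix $D,B,\theta>0$. Let $\xi$ be a standard Gaussian vector in a Euclidean space. Let $V_1,\dots,V_N$ be nonzero subspaces of dimension at most $D$ such that*
$$\operatorname{dist}(u,V_j)\ge\theta\|u\|\qquad(u\in V_i,\ i\ne j).\tag{2.5}$$
*Let $\mathcal E_j$ be the event that the projection of $\xi$ onto $V_j$ lies in a Borel set $\Omega_j\subset\{u\in V_j:\|u\|\le B\}$, and assume $\mathbb P(\mathcal E_j)\ge p$. Then $\mathbb P(\bigcup_j\mathcal E_j)\to1$ as $Np\to\infty$, uniformly in the space, the subspaces and the sets.*

*Proof.* Call $j$ *close* to a subspace $H$ if $V_j$ contains a unit vector within $\theta/4$ of $H$. For different $j$, the projections of these vectors onto $H$ are $\theta/2$-separated. Hence at most $(1+4/\theta)^{\dim H}$ indices are close to $H$.

Fix $t,\omega>0$. Let the columns of $U_j$ be an orthonormal basis of $V_j$, and put $\Lambda=N^{-1}\sum_jU_jU_j^\top$. Let $H$ be spanned by the eigenvectors of $\Lambda$ with eigenvalue above $\omega$, and let $Q$ project onto $H^\perp$. Then $\dim H\le D/\omega$ and
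$$N^{-2}\sum_{i,j}\|U_i^\top QU_j\|_F^2=\operatorname{tr}(Q\Lambda Q\Lambda)\le D\omega.\tag{2.6}$$

Write $U_j^\top\xi=a_j+Y_j$ with $Y_j=U_j^\top Q\xi$. Since $\mathbb E\|a_j\|^2\le D$, with probability at least $1-2D/t^2$ at least half of the indices satisfy $\|a_j\|\le t$. Condition on such a value of $(I-Q)\xi$. Let $\mathcal J$ be the set of these indices that are not close to $H$. For large $N$ we have $|\mathcal J|\ge N/3$.

In the rest of the proof, $c$ and $C$ depend only on $D,B,\theta,t$. For $j\in\mathcal J$, the covariance of $Y_j$ lies between $(\theta/4)^2I$ and $I$. So the conditional probability $p_j$ of $\mathcal E_j$ satisfies $p_j\ge c\operatorname{vol}\Omega_j\ge cp$.

Suppose $i,j\in\mathcal J$ and $j$ is not close to $H+V_i$. For $u\in V_i$ and $u'\in V_j$,
$$\|Q(u+u')\|\ge\max\{\tfrac\theta4\|u'\|,\ \tfrac\theta4\|u\|-\|u'\|\}.$$
Thus the covariance of $(Y_i,Y_j)$, and its block diagonal part, lie between $cI$ and $2I$. On this convex set of matrices, the logarithm of the Gaussian density is Lipschitz in the covariance, uniformly over points of a fixed ball. Conditionally, therefore,
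$$\mathbb P(\mathcal E_i\cap\mathcal E_j)\le p_ip_j\big(1+C\|U_i^\top QU_j\|_F\big).$$
For each $i$ there are at most $L=(1+4/\theta)^{D+D/\omega}$ remaining indices $j$, including $j=i$. For these we use $\mathbb P(\mathcal E_i\cap\mathcal E_j)\le p_i$.

The variable $|\mathcal J|^{-1}\sum_{j\in\mathcal J}\mathbf 1_{\mathcal E_j}/p_j$ has conditional mean one. Chebyshev's inequality and (2.6) give
$$\mathbb P(\text{no }\mathcal E_j\text{ occurs})\le\frac{2D}{t^2}+9C\sqrt{D\omega}+\frac{3L}{cNp}.$$
Let $Np\to\infty$, then $\omega\to0$, and finally $t\to\infty$. □

## 3. Algorithm and convergence

We study the closed-form version of the method in [1].

**Algorithm 3.1.**

**Step 0.** Fix $\beta,\gamma>0$, $C_0\ge0$ and $0<\rho<\nu:=\min\{\gamma,1/\gamma\}$. Fix $\tau>(1+\sqrt\delta)^2$ in the Gaussian model, or $\tau>1$ in the orthonormal model. Choose $w^0=(x_1^0;x_2^0;\lambda^0)$ with $\|w^0\|\le K\mu\sqrt n$, the same for all $b$.

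**Step 1.** Given $w^k$, compute $\hat w^k$ by
$$\begin{cases}\hat x_1^k=(\beta+\tau)^{-1}\big(\lambda^k+\tau x_1^k+\beta x_2^k-A^\top(Ax_1^k-b)\big),\\ \hat x_2^k=\operatorname{shrink}_{\mu/\beta}(\hat x_1^k-\lambda^k/\beta),\\ \hat\lambda^k=\lambda^k-\gamma\beta(\hat x_1^k-\hat x_2^k),\end{cases}\tag{3.1}$$
where shrink denotes soft thresholding.

**Step 2.** Set $w^{k+1}=\rho\hat w^k+(1-\rho)\psi_k(w^k)$, where $\psi_k$ replaces entries of magnitude at most $C_0/(n2^k)$ by zero. Return to Step 1.

Put $D_bw=w-\hat w$ and $T_b=I-\rho D_b$. Then
$$\|w^{k+1}-T_bw^k\|\le Cn^{-1/2}2^{-k}.\tag{3.2}$$
The point $w^*(b)=(x(b);x(b);A^\top(Ax(b)-b))$ is fixed by $T_b$. Let $R_1=\tau I-A^\top A$ and $M=\operatorname{diag}(R_1,\beta I,(\beta\gamma)^{-1}I)$. With high probability $cI\preceq M\preceq CI$, and we work on this event.

The first lemma is a two-point form of [1, Lemmas 3.3 and 3.4].

**Lemma 3.1.** *For all $b,w,w'$,*
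$$\|T_bw-T_bw'\|_M^2\le\|w-w'\|_M^2-\rho(\nu-\rho)\|D_bw-D_bw'\|_M^2 .\tag{3.3}$$

*Proof.* Write $D_bw=d=(d_1;d_2;d_3)$ and $\tilde\lambda=\lambda-d_3/\gamma$. Then (3.1) is equivalent to
$$A^\top(A\hat x_1-b)=\tilde\lambda+\beta d_2+R_1d_1,\quad-\tilde\lambda\in\partial\|\hat x_2\|_1,\quad\hat x_1-\hat x_2=\frac{d_3}{\gamma\beta}.\tag{3.4}$$
In the rest of this proof, each symbol denotes the difference of its values at the two points. Monotonicity of subdifferentials gives
$$\langle\hat x_1,\tilde\lambda+\beta d_2+R_1d_1\rangle-\langle\hat x_2,\tilde\lambda\rangle\ge0.$$
Using the last identity in (3.4), we obtain
$$\begin{aligned}\langle w,Md\rangle&\ge\|d_1\|_{R_1}^2+\beta\|d_2\|^2-\frac{\langle d_2,d_3\rangle}\gamma+\frac{\|d_3\|^2}{\beta\gamma^2}\\&\ge\|d_1\|_{R_1}^2+\frac\beta2\|d_2\|^2+\frac{\|d_3\|^2}{2\beta\gamma^2}\ \ge\ \frac\nu2\|d\|_M^2 .\end{aligned}$$
Expanding $\|w-\rho d\|_M^2$ proves (3.3). □

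**Theorem 3.1.** *Fix $\eta\in(0,\delta/2)$ and $K'>0$. With high probability, for every $b$ such that $z(b)$ is not $\eta$-saturated, and every $x$,*
$$\|x-x(b)\|\le C\Big(\Delta^{1/2}+\frac{\Delta}{\mu\sqrt n}\Big),\qquad\Delta=F_b(x)-\min F_b.\tag{3.5}$$
*If in addition $\|b\|\le K'\mu\sqrt n$, then for all $b'$ with $\|b'\|\le K'\mu\sqrt n$ and all $k$,*
$$\|x(b')-x(b)\|\le C\|b'-b\|,\qquad\|w^k-w^*(b)\|\le C\mu\sqrt n\,(1-c)^k .\tag{3.6}$$

*Proof.* Put $v=G^\top z(b)$, $T=I_\eta(z(b))$ and $u=x-x(b)$. By (2.2), $x(b)$ vanishes outside $T$, and
$$\Delta=\tfrac12\|Au\|^2+\sum_i(|x_i|-v_ix_i)\ge\tfrac12\|Au\|^2+\eta\|u_{T^c}\|_1.\tag{3.7}$$
Since $|T|<m-\eta n$, Lemma 2.1(i) gives (3.5).

For $x=x(b')$, optimality gives $\Delta\le\langle b'-b,Au\rangle\le\|b'-b\|\sqrt{2\Delta}$. Hence $\Delta\le2\|b'-b\|^2$, and the first bound in (3.6) follows from (3.5).

By Lemma 2.2(ii), (3.2) and (3.3), all iterates stay within $C\sqrt n$ of $w^*=w^*(b)$. Let $w$ lie in this ball, and put $d=D_bw$ and $u=\hat x_2-x(b)$. Then $\|u\|\le C\sqrt n$ by (3.3), so (3.5) gives $F_b(\hat x_2)-\min F_b\ge c\|u\|^2$.

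By (3.4), $F_b$ has a subgradient of norm at most $C\|d\|$ at $\hat x_2$. Convexity gives $c\|u\|^2\le C\|d\|\|u\|$. Using (3.4) again, we get
$$\|w-w^*\|\le C\|w-\hat w\|.\tag{3.8}$$
Now (3.3) yields $\|T_bw-w^*\|_M\le(1-c)\|w-w^*\|_M$. Together with (3.2), this proves the second bound. □

We turn to saturated points. Such a point can first be moved to a nearby face of bounded dimension.

**Lemma 3.2.** *For every $\varepsilon>0$ there are $\eta>0$ and an integer $q\ge1$, depending only on $\varepsilon$ and $\delta$, with the following property w.h.p. For every $\eta$-saturated $z\in P$, the smallest face containing $z$ contains a point $z'$ with $|I_0(z')|\ge m-q$ and $\|z'-z\|\le2\varepsilon\sqrt n$.*

*Proof.* Consider a vector with at least $(1-\delta)n/2$ independent $N(0,\varepsilon^2)$ entries. By the Chernoff bound, a fixed fraction of them exceed $3$, except with probability $e^{-c_1n}$. In that case the distance of the vector from the cube with sides $[-2,2]$ exceeds $2a\sqrt n$, for some $a=a(\varepsilon,\delta)>0$.

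Call a unit vector $u$ *flat* if
$$\operatorname{dist}\big(\varepsilon\sqrt n\,G^\top u,\ [-2,2]^n\big)\le a\sqrt n .$$
Choose $\alpha\in(0,\delta/2)$ so that $p=\lceil\alpha n\rceil$ satisfies $p\log(1+4\varepsilon/a)\le c_1n/2$ for large $n$. Put $q=\lceil2/c_1\rceil$. For $|S|=m-p$, let $E_S=\ker G_S^\top$, a subspace of dimension $p$.

We claim that w.h.p. no $E_S$ contains $q$ orthonormal flat vectors. Condition on $G_S$. The orthonormal $q$-tuples in $E_S$ have a net consisting of such tuples, with mesh $a/(2\varepsilon)$ in each vector and size at most $(1+4\varepsilon/a)^{pq}$. For a fixed tuple in the net, the $q$ vectors $\varepsilon\sqrt nG_{S^c}^\top u_l$ are independent. They are all within $2a\sqrt n$ of the cube with probability at most $e^{-qc_1n}$. The union bound over $S$ and the net is $2^ne^{-qc_1n/2}\to0$. Since $\|G\|\le2$, the claim follows.

Let $z$ be $\eta$-saturated, with $\eta\le\alpha$. Choose $S\subset I_\eta(z)$ of size $m-p$, and put $\chi=\operatorname{sign}(G_S^\top z)$. Let $E_0$ be the span of a maximal orthonormal family of flat vectors in $E_S$. Then $\dim E_0\le q-1$, and $E_S\cap E_0^\perp$ contains no flat vector.

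Let $\mathcal F$ be the smallest face containing $z$, and let $z'$ be an extreme point of
$$\{y\in\mathcal F:\ y-z\perp E_0,\ \ y-z\perp G_S\chi\}.$$
At most $q$ equations have been imposed, so $z'$ lies in a face of $P$ of dimension at most $q$.

Put $u=z'-z$. The slacks $1-\chi_i\langle g_i,\cdot\rangle$, $i\in S$, lie in $[0,2]$. Their sum is the same at $z$ and $z'$, and is at most $\eta n$. Hence $\|G_S^\top u\|\le2\sqrt{\eta n}$. By Lemma 2.1(i), the projection $u_0$ of $u$ onto $E_S$ satisfies
$$\|u-u_0\|\le2\sqrt{\eta n}/\kappa(\alpha)\le\min\{\varepsilon,a/2\}\sqrt n,$$
provided $\eta$ is small.

Since $\|G^\top u\|_\infty\le2$, the vector $G^\top u_0$ is within $a\sqrt n$ of the cube. If $\|u_0\|\ge\varepsilon\sqrt n$, then $u_0/\|u_0\|$ would be a flat vector in $E_S\cap E_0^\perp$. So $\|u_0\|<\varepsilon\sqrt n$, and $\|u\|\le2\varepsilon\sqrt n$. □

Next we produce exponentially many such faces, transversal to one another.

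**Lemma 3.3.** *For every $\varepsilon>0$ there are $\eta,\theta,c_1>0$ and an integer $q\ge1$, depending only on $\varepsilon$ and $\delta$, with the following property w.h.p. Put $\varrho=\exp(-c_1n/(10q^2))$. Let $z\in P$ be $\eta$-saturated, and let $S_0\subset I_0(z)$ have at most $c_0n$ elements. Then there are $N\ge e^{c_1n}$ faces $\mathcal F_j$ and points $z_j\in\mathcal F_j$ such that:*

(i) *$1\le\dim\mathcal F_j\le q$, and $\mathcal F_j$ contains the ball of radius $\varrho$ about $z_j$ in its affine hull;*

(ii) *$\|z_j-z\|\le\varepsilon\sqrt n$, and the indices in $S_0$ are active on $\mathcal F_j$ with the same signs as at $z$;*

(iii) *the linear spans $V_j$ of the faces satisfy (2.5).*

*Proof.* Let $\eta_1,q$ be given by Lemma 3.2 for $\varepsilon/6$. Take a small $\eta\le\eta_1/3$, and put $l=\lfloor c_0\eta^2n/4\rfloor$. Let $T$ be a uniformly random $l$-subset of $S_0^c$. By Hoeffding's inequality, there is $c_1=c_1(\eta,\delta)>0$ such that
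$$\mathbb P\big(|T\setminus S|<(1-\delta)l/2\big)\le e^{-2c_1n}\quad\text{whenever }S\supset S_0,\ |S|\le m.\tag{3.9}$$
We first construct a face for each $l$-subset $T$ of $S_0^c$.

*Step 1: making $T$ active.* Put $t_i=\langle g_i,z\rangle$ on $S_0$, and $t_i=(1-(1-\eta)\langle g_i,z\rangle)/\eta$ on $T$. Then $\|t\|^2\le2c_0n$. Take $y$ from Lemma 2.2(i), and set $z_T=(1-\eta)z+\eta y$.

This point lies in $P$, and all indices in $S_0\cup T$ are active at it. Also $I_\eta(z)\subset I_{3\eta}(z_T)$, so $z_T$ is $\eta_1$-saturated. For small $\eta$ we have $\|z_T-z\|\le\varepsilon\sqrt n/3$. Let $\mathcal F$ be the face defined by the constraints in $S_0\cup T$, with their signs at $z_T$. By Lemma 3.2, some point within $\varepsilon\sqrt n/3$ of $z_T$ lies in a face of $\mathcal F$ of dimension at most $q$.

*Step 2: finding a face that is not too small.* Whenever the current point is within distance $1$ of the relative boundary of its smallest face, move it to a nearest boundary point. After at most $q$ moves, we have either a face satisfying (i) or a vertex $v$ of $\mathcal F$.

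Consider the second case. Choose $\alpha$ so that $\binom{m+\lfloor\alpha n\rfloor}{m}\le\varrho^{-1/2}$, and let $\kappa=\kappa(\alpha)$. A vertex within distance $\kappa/2$ of $v$ has its active set inside $I_\kappa(v)$, with signs determined by $v$. By Lemma 2.1(iii), there are at most $\varrho^{-1/2}$ such vertices.

By Lemma 2.2(i), any one further constraint can take either value $\pm1$ on $\mathcal F$. Hence $\mathcal F$ has a vertex at distance at least $1/2$ from $v$. A simple edge path in $\mathcal F$ from $v$ to that vertex leaves the ball of radius $\kappa/2$ within $\varrho^{-1/2}$ steps. So some edge starting in the ball has length at least $\kappa\varrho^{1/2}/2\ge2\varrho$. Take this edge and its point at distance $\varrho$ from the starting vertex.

In both cases the point has moved by at most $q+1$. We obtain a face $\mathcal F_T$ satisfying (i) and (ii), whose active set $S_T$ contains $S_0\cup T$.

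*Step 3: transversality.* By (3.9), we can successively choose $T_1,\dots,T_N$, with $N=\lceil e^{c_1n}\rceil$, so that $|T_j\setminus S_{T_i}|\ge(1-\delta)l/2$ for $i<j$. Thus
$$|S_{T_i}\cup S_{T_j}|\ge m-q+(1-\delta)l/2\ge m+\alpha'n\qquad(i\ne j)$$
for some constant $\alpha'>0$.

Let $u\in V_i$ and $u'\in V_j$. On $S_{T_i}$, the vector $G^\top u$ is a multiple of a sign vector. On $S_{T_j}\setminus S_{T_i}$, it is within $2\|u-u'\|$ of a multiple of a sign vector. Lemma 2.1(ii) gives $2\|u-u'\|\ge\kappa(\alpha')\|u\|$, which proves (iii). □

We can now close the gaps in (2.3). The idea is to resample a bounded number of columns. The new constraints will cut one of the faces of Lemma 3.3 at an exponentially small angle.

**Lemma 3.4.** *For every $\varepsilon>0$ there are $\eta\in(0,\delta/2)$ and $c_*>0$ such that w.h.p. $r_{c_*}^+\le r_\eta^-+\varepsilon$.*

*Proof.* Let $\alpha>0$ be small, to be fixed in Step 3. Put $\kappa=\kappa(\alpha)$ and $\varepsilon_1=\kappa\sqrt\alpha/4$. Let $\eta_1,\theta,c_1,q$ be given by Lemma 3.3 for $\varepsilon_1$. Put
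$$\eta=\min\{\eta_1/2,\delta/3\},\qquad c_*=c_1/(10q^2),\qquad\varrho=e^{-c_*n}.$$
In this proof, $C_1$ denotes constants depending only on $\delta$ and $K$.

*Step 1: resampling.* As a measurable function of $G$, choose a datum $A\bar x+e$ attaining $r_\eta^-(G)$. Let $(x,z)$ be its pair in (2.2), and put $h=x-\bar x$. By Lemma 2.2(ii), the norms of $x,h,z$ are at most $C_1\sqrt n$. With $\Sigma=W^{-2}$, which is $I$ or $GG^\top$, we have
$$\|e\|^2=\|W^{-1}z+WGh\|^2=z^\top\Sigma z+2z^\top Gh+(Gh)^\top\Sigma^{-1}Gh.\tag{3.10}$$

Choose a uniformly random set $J$ of $q$ indices, independent of $G$. Replace these columns by independent copies $g_1',\dots,g_q'$. Call the new matrix $G'$, and define $W',\Sigma'$ accordingly. The pair $(G,G')$ is exchangeable.

Since $J$ is random, $\|x_J\|$ and $\|h_J\|$ are bounded in probability. The same holds for $\|G_J^\top y\|$ and $\|(G'_J)^\top y\|$ whenever $y$ is a function of $G$ with $\|y\|\le C_1\sqrt n$. So $\|(G'-G)h\|$ and $\|(\Sigma'-\Sigma)y\|$ are bounded in probability. Take $y=z$ and $y=\Sigma^{-1}Gh$, and use $\Sigma'^{-1}-\Sigma^{-1}=\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}$. Then (3.10) shows that w.h.p.
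$$\|W'^{-1}z+W'G'h\|\le(r_\eta^-(G)+o(1))\sqrt n.\tag{3.11}$$

*Step 2: a singular vertex for $G'$.* Up to a scalar factor tending to one, $G_{J^c}$ is a matrix of our Gaussian model with $n-q$ columns. Thus Lemmas 2.1 and 3.3 apply to its polytope, in which $z$ is $\eta_1$-saturated.

Let $S_0$ index the $\lfloor c_0n/2\rfloor$ nonzero entries of $x_{J^c}$ of largest magnitude, or all of them if there are fewer. Lemma 3.3 gives $N\ge e^{c_1(n-q)}$ faces $\mathcal F_j$ and points $z_j$. They depend only on $(G,J)$, on which we now condition.

Fix $j$, and let $p=\dim\mathcal F_j$. Let the columns of $U\in\mathbb R^{m\times p}$ be an orthonormal basis of the direction space of $\mathcal F_j$. Put
$$a_l=\langle g_l',z_j\rangle,\qquad y_l=\sqrt n\,U^\top g_l'\qquad(1\le l\le q).$$
Every point of the affine hull of $\mathcal F_j$ has norm at least $\sqrt{m-q}/2$, and $\|z_j\|\le C_1\sqrt n$. Hence the independent Gaussian vectors $(a_l,y_l)$ have covariance between $cI$ and $CI$.

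Let $Y$ be the $p\times p$ matrix with rows $y_1,\dots,y_p$, and let $a=(a_1,\dots,a_p)^\top$. Define $\mathcal E_j$ by
$$\|Y-2\varrho I\|\le\varrho,\qquad\|a-\mathbf1\|\le\varrho^3,\qquad|a_l|\le\tfrac12,\ \ \|y_l\|\le1\quad(p<l\le q).$$
Then $\mathbb P(\mathcal E_j)\ge c\varrho^{p^2+3p}\ge\varrho^{5q^2}=e^{-c_1n/2}$.

The event $\mathcal E_j$ depends only on the projection of the standard Gaussian vector $\sqrt n(g_1';\dots;g_q')$ onto the product space $V_j^q$, and confines that projection to a fixed ball. The spaces $V_j^q$ satisfy (2.5). By Lemma 2.3, w.h.p. some $\mathcal E_j$ occurs.

For this $j$, put $z'=z_j+\sqrt n\,UY^{-1}(\mathbf1-a)$. Since $\|z'-z_j\|\le\sqrt n\varrho^2<\varrho$, the point $z'$ lies in the relative interior of $\mathcal F_j$. The first $p$ new constraints are active at $z'$, and the others hold strictly. So $z'$ is a vertex of the polytope of $G'$.

If $S$ is its active set and $u$ is a column of $U$, then $\|(G_S')^\top u\|\le3\varrho/\sqrt n\le\varrho$. Thus $z'$ is $c_*$-singular. Moreover, $\|z'-z\|\le2\varepsilon_1\sqrt n$.

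*Step 3: the noise needed to reach $z'$.* At most $\alpha n$ entries of $G_{J^c}^\top(z'-z)$ exceed $\kappa$ in magnitude. Therefore at least $m-q-\alpha n$ active indices of $z'$ belong to $I_\kappa(z)\setminus J$ and have the same sign at both points. This set has at most $m+\alpha n$ elements by Lemma 2.1(iii). So at most $2\alpha n+q$ indices of $I_0(z)\setminus J$ fail to be active at $z'$ with the same sign. None of them lies in $S_0$, so each satisfies $|x_i|\le C_1$.

Set these entries of $x$, and those in $J$, to zero. The resulting vector $x'$ conforms to $z'$, and
$$\|x'-x\|\le C_1\sqrt{2\alpha n+q}+\|x_J\|.$$
By (2.2), the datum $W'G'x'+W'^{-1}z'$ has dual point $z'$. By (3.11), its distance from $W'G'\bar x$ is at most $(r_\eta^-(G)+C_1\sqrt\alpha+o(1))\sqrt n$. Fixing $\alpha$ small enough, we obtain w.h.p.
$$r_{c_*}^+(G')\le r_\eta^-(G)+\varepsilon/2 .$$

By exchangeability, the same holds with $G$ and $G'$ interchanged. Using (2.3) for $G'$,
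$$r_{c_*}^+(G)\le r_\eta^-(G')+\frac\varepsilon2\le r_{c_*}^+(G')+\frac\varepsilon2\le r_\eta^-(G)+\varepsilon .\qquad\square$$

**Theorem 3.2.** *Let $A$ follow either model of Section 2.1, with $m/n\to\delta\in(0,1)$. Let $X$ be a nonempty deterministic compact set of signals of norm at most $K\mu\sqrt n$. Fix $\varepsilon>0$ and the parameters of Algorithm 3.1. There are $c,C>0$, independent of $n$ and $X$, such that w.h.p. both statements below hold.*

(i) *If $0\le r\le r_*-\varepsilon$, the map $b\mapsto x(b)$ is $C$-Lipschitz on $\mathcal B(r)$. Every $b\in\mathcal B(r)$ satisfies the global error bound (3.5), and*
$$\|w^k(b)-w^*(b)\|\le C\mu\sqrt n\,(1-c)^k\qquad(k\ge0).$$

(ii) *If $r\ge r_*+\varepsilon$, there are $b^+,b^-\in\mathcal B(r)$ with*
$$\|b^+-b^-\|\le\mu e^{-2cn},\qquad\|x(b^+)-x(b^-)\|\ge3c\mu\sqrt n.\tag{3.12}$$
*For these data and $i=1,2$,*
$$\max_{b\in\{b^+,b^-\}}\|x_i^k(b)-x(b)\|\ge c\mu\sqrt n\qquad(0\le k\le e^{cn}).$$

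*Proof.* Apply Lemma 3.4 with $\varepsilon/2$. By (2.3), we have $r_\eta^-\ge r_*-\varepsilon/2$ and $r_{c_*}^+\le r_*+\varepsilon/2$.

(i) No $b\in\mathcal B(r)$ has an $\eta$-saturated dual point. By Lemma 2.2(ii), all these data have norm at most $C\sqrt n$. Theorem 3.1 applies.

(ii) Choose $b\in\mathcal B(r_*+\varepsilon/2)$ such that $z=z(b)$ is a $c_*$-singular vertex. There is a unit vector $u$ supported on $I_0(z)$ with $\|Gu\|\le e^{-c_*n}$. Define
$$x_j^\pm=x(b)_j+\frac{\varepsilon\sqrt n}8\big(\langle g_j,z\rangle|u_j|\pm u_j\big),\qquad b^\pm=Ax^\pm+W^{-1}z .$$
Both vectors $x^\pm$ conform to $z$, so $x(b^\pm)=x^\pm$. Furthermore,
$$\|b^\pm-b\|\le\frac{\varepsilon\sqrt n}2,\qquad\|x^+-x^-\|=\frac{\varepsilon\sqrt n}4,\qquad\|b^+-b^-\|\le C\sqrt n\,e^{-c_*n}.$$
This proves (3.12) for $c\le\min\{\varepsilon/12,c_*/3\}$.

By (3.1), $\|T_{b^+}w-T_{b^-}w\|\le C\|b^+-b^-\|$ for all $w$. Lemma 3.1 and (3.2) give
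$$\|w^k(b^+)-w^k(b^-)\|\le Ck\|b^+-b^-\|+Cn^{-1/2},$$
which tends to zero uniformly for $k\le e^{cn}$. The triangle inequality finishes the proof. □

**Remark 3.1.** Inequality (3.8) is the estimate that [1, Lemma 3.5] derives from an assumption. Below the threshold it holds along all runs with a dimension-free constant. Above the threshold, at $b=b^+$ and $w=w^*(b^-)$, its constant must be exponentially large.

**Remark 3.2.** The obstruction (3.12) is not specific to ADMM. Any map that is $e^{cn}$-Lipschitz in $b$ errs by at least $c\mu\sqrt n$ at $b^+$ or $b^-$, even if it is designed with full knowledge of $A$. In particular, a method whose first $k$ steps form a $C^k$-Lipschitz map of $b$ needs $\Omega(n)$ steps to do better.

**Remark 3.3.** The exponential order is exact. The solution map is continuous and piecewise affine, and its linear parts are pseudoinverses of matrices $A_S$ with $|S|\le m$. By (2.4) and a union bound, w.h.p. all of these have norm at most $C3^n$. So above the threshold the Lipschitz constant is $e^{\Theta(n)}$.

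## 4. Location of the threshold

**Lemma 4.1.** *Suppose $A^\top y_0\in\partial\|\bar x\|_1$. Let $b=A\bar x+e$ and $y=b-Ax(b)$. Then $\|e\|^2\ge\|y\|^2-\|y_0\|^2$.*

*Proof.* Monotonicity of $\partial\|\cdot\|_1$ gives $\langle y-y_0,e-y\rangle\ge0$. Hence
$$\|y\|^2-\|y_0\|^2=2\langle y-y_0,y\rangle-\|y-y_0\|^2\le2\langle y-y_0,e\rangle-\|y-y_0\|^2\le\|e\|^2.\qquad\square$$

The threshold is asymptotically deterministic, and both phases occur for classes of sparse signals.

**Theorem 4.1.** *In the setting of Theorem 3.2, let $\bar r_n$ be a median of $r_*$. Then $r_*-\bar r_n\to0$ in probability. Moreover, there are $c_2,C>0$, depending only on $\delta$, such that if every signal in $X$ has at most $c_2n$ nonzero entries, then w.h.p. $c_2\le r_*\le C$.*

*Proof.* Fix $\varepsilon>0$, and take $\eta$ from Lemma 3.4. Let $\mathcal G$ be the set of matrices for which (2.1) and the conclusions of Lemmas 2.2 and 3.4 hold. Let $G,G'\in\mathcal G$ satisfy $\|G-G'\|\le t\le1$. Then $\|A-A'\|\le Ct$.

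Choose $b=A\bar x+e$ with $\|e\|=r_*(G)\sqrt n$ whose dual point $z$ is a vertex. Let $x$ be its minimizer, and let $(x',z')$ be the pair for $A'$ and $b'=A'\bar x+e$. Both minimizers lie in a ball of radius $C\sqrt n$, on which the two objectives differ by at most $Ctn$. By (3.7), $\|A(x'-x)\|^2\le Ctn$. Thus $\|G^\top z-G'^\top z'\|^2\le Ctn$.

For a small constant $t$, the point $z'$ is therefore $\eta$-saturated, and
$$r_*(G')\le r_\eta^-(G')+\varepsilon\le r_*(G)+\varepsilon.$$
So the sets $\mathcal G\cap\{r_*\le\bar r_n\}$ and $\mathcal G\cap\{r_*>\bar r_n+\varepsilon\}$ are at Frobenius distance at least $t$. The first has probability at least $1/2-o(1)$. Since the entries have variance $1/n$, Gaussian concentration shows that the second has probability $o(1)$. The lower tail is treated in the same way.

For an $s$-sparse signal with $s\le c_0n$, Lemma 2.2(i) provides $y_0$ as in Lemma 4.1 with $\|y_0\|^2\le Cs$. If $z(b)$ is a vertex, then $2\|y\|\ge\|A^\top y\|\ge\sqrt m$. Hence $nr_*^2\ge m/4-Cc_2n$, which proves the lower bound for small $c_2$. The upper bound is in Lemma 2.2(ii). □

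**Theorem 4.2.** *Fix $a\in[0,1)$ and $\varepsilon>0$. There is $\delta_0>0$ such that the following holds in either model for every fixed $\delta<\delta_0$. Let $X=\{\bar x\}$, where $\bar x$ is deterministic and has $s$ nonzero entries, each of magnitude at least $\mu/\delta$. If $2s\log(1/\delta)/m\to a$, then w.h.p.*
$$\big|\,2r_*^2\log(1/\delta)-(1-a)\,\big|\le\varepsilon .$$

*Proof.* Put $\ell=\log(1/\delta)$, and let $\xi$ be a standard normal variable. We write $o_\delta(1)$ for a quantity that is w.h.p. bounded by a function of $\delta$ tending to zero with $\delta$. In particular, $\|W-I\|=o_\delta(1)$.

*Step 1: lengths of the vertices.* We use the first moment calculation for facet heights of random polytopes; compare [20]. There are at most $(2en/m)^m$ candidate vertices $z=G_S^{-\top}\chi$, with $|S|=m$ and $\chi\in\{\pm1\}^m$. By rotation invariance, $n/\|z\|^2$ has the law of $\xi^2/m$. So w.h.p. no vertex has $n/\|z\|^2\ge t^2$, provided $t^2>2\log(2e/\delta)$.

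A candidate with $n/\|z\|^2\le t^2$ belongs to $P$ with conditional probability at most $\mathbb P(|\xi|\le t)^{n-m}$. So w.h.p. there is no such vertex, provided
$$(1-\delta)\,\mathbb P(|\xi|>t)>\delta\log(2e/\delta).$$
For any $\omega\in(0,1)$, this holds with $t^2=2(1-\omega)\ell$ when $\delta$ is small. Therefore all vertices $y$ of $W^{-1}P$ satisfy
$$\|y\|^2=(1+o_\delta(1))\,\frac n{2\ell}.\tag{4.1}$$

*Step 2: a short dual certificate.* Let $a<a'<1$, $t^2=2\ell/a'$ and $\mathcal D=\partial\|\bar x\|_1$. Put $\phi(u)=t\max_{v\in\mathcal D}\langle v,u\rangle$ and
$$\Phi=\min_{\|u\|=1}\big(\sqrt n\|Gu\|+\phi(u)\big).$$
If $\Phi>0$, the separation theorem gives $z_0$ with $G^\top z_0\in\mathcal D$ and $\|z_0\|\le\sqrt n/t$.

Let $g\in\mathbb R^n$ and $g'\in\mathbb R^m$ be standard Gaussian vectors. Gordon's inequality [21], valid for any continuous $\phi$, gives
$$\mathbb E\Phi\ge\mathbb E\|g'\|+\mathbb E\min_{\|u\|=1}\big(\langle g,u\rangle+\phi(u)\big).$$
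The right side is at least $\sqrt{m-1}-\mathbb E\operatorname{dist}(g,t\mathcal D)$. Since $\mathbb E(|\xi|-t)_+^2\le e^{-t^2/2}$,
$$\frac{\mathbb E\operatorname{dist}(g,t\mathcal D)^2}m\le\frac{s(1+t^2)+ne^{-t^2/2}}m\ \longrightarrow\ \frac a{2\ell}+\frac a{a'}+\delta^{1/a'-1}.$$
This limit is less than one for small $\delta$. As $\Phi$ is $1$-Lipschitz in $\sqrt nG$, it is positive w.h.p.

Lemma 4.1 with $y_0=W^{-1}z_0$, together with (4.1), now gives $2\ell r_*^2\ge1-a'-o_\delta(1)$.

*Step 3: the upper bound.* The face $\{y:A^\top y\in\mathcal D\}$ of $W^{-1}P$ is nonempty by Step 2. Let $y$ be one of its vertices, and put $\chi=\operatorname{sign}\bar x$. By the assumption on the entries, $\bar x-\chi/\delta$ conforms to $Wy$. Hence the noise $e=y-A\chi/\delta$ produces a datum whose dual point is a vertex.

We have $\langle y,A\chi\rangle=s$ and $\|A\chi\|^2=(1+o_\delta(1))s\delta$. Consequently,
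$$\|e\|^2=\|y\|^2-\frac{2s}\delta+\frac{\|A\chi\|^2}{\delta^2}=(1-a+o_\delta(1))\,\frac n{2\ell}.$$
Taking $a'$ close to $a$, and then $\delta$ small, completes the proof. □

Substituting $R=r_*\mu\sqrt n$ gives (1.3).

## 5. Discussion

Theorem 3.2(ii) concerns the distance to the minimizer under worst-case noise. It does not assert that objective values converge slowly, or that random noise causes a slowdown. The hard data are found by a counting argument, and we do not know how to compute them efficiently.

The dichotomy holds for every $\delta\in(0,1)$, but the value of the threshold is determined only as $\delta\to0$. Its value at a fixed ratio, and the behaviour of the constants as $\varepsilon\to0$, remain open. The indefinite proximal matrix used in the experiments of [1] is not covered by our convergence theorem, although the instability (3.12) does not depend on the algorithm. It would also be interesting to find the corresponding threshold for the nuclear norm model proposed for further study in [1].

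## 6. Conclusions

For Gaussian and row-orthonormalized Gaussian matrices of fixed aspect ratio, and bounded signal classes, we have characterized when the proximal ADMM of [1] keeps its speed uniformly over bounded noise. The deciding quantity is the least noise level at which BPDN can be forced to use $m$ columns. With high probability, a dimension-free global error bound and linear rate hold at any fixed distance below this level. At any fixed distance above it, the solution map is exponentially unstable and the worst-case iteration count is exponential.
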